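# LOCATING ARBITRARILY CLOSE CHANGE POINTS OF A DERIVATIVE: MINIMAX RATES AND A PARITY LAW

Claude

*Autonomous unpublished manuscript*

## Summary

The $\nu$th derivative of a regression function, $\nu\ge1$, may jump at points that are too close to be treated one at a time. This paper finds the minimax rate for locating them under a random design. The number of jumps is bounded, their sizes range over a fixed and sufficiently wide interval away from zero, and nearby jumps have a common sign but no minimum spacing. The rest of the function has known Hölder smoothness $s>\nu$. When at most $k$ change points cluster together, the rate in Hausdorff distance is $n^{-(s-\nu+j)/(j(2s+1))}$, where $j=\min(2k-1,\nu+\frac12)$. A single estimator can attain these rates for all $k$ if and only if $\nu$ is even. When $\nu$ is odd, optimality for $k\le(\nu+1)/2$ costs a factor of exact order $(\log n)^{1/(2\nu+1)}$ for larger $k$. For bounded jumps with arbitrary signs and spacings, the paper also finds the minimax length of the set on which the $\nu$th derivative is misestimated by more than a small constant.

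*Key words:* adaptive estimation; free-knot spline; Gaussian quadrature; kink; non-parametric regression; rate of convergence; super-resolution.

## 1. Introduction

A change of regime often leaves a regression function continuous and shows only in a derivative. The usual way of locating it is to compare smooth fits from its left and from its right. This presumes that there is room for both fits before the next change occurs. Data seldom guarantee that there is, and what looks like one change may be several.

For a single jump in the $\nu$th derivative, Müller (1992) proposed an estimator based on one-sided kernels. Huh & Park (2004) used one-sided local polynomials under a random design and found a curious dichotomy. Their estimator converges at the rate $n^{-1/(2\nu+1)}$ for even $\nu$, but at the faster rate $(nh)^{-1/(2\nu)}$ for odd $\nu$, where $h$ is the bandwidth. Goldenshluger, Tsybakov & Zeevi (2006), extending Neumann (1997), showed in the white noise model that the minimax rate for one change point is $n^{-(s-\nu+1)/(2s+1)}$ for every $\nu\ge1$, where $s$ is the smoothness of the rest of the function. For one change point, therefore, parity plays no part in the optimal rate. Later work on that problem includes Cheng & Raimondo (2008), Wishart & Kulik (2010) and Bengs & Holzmann (2019).

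For several change points, Yu, Chatterjee & Xu (2022) and Gavioli-Akilagun & Fryzlewicz (2023) studied piecewise polynomials, allowing lower derivatives to jump too. For jumps of fixed size in the $\nu$th derivative, their localization guarantees need a spacing of order $n^{-1/(2\nu+1)}$ and give an error of that order, both up to logarithms. They do not cover change points that are closer than this.

In this paper we let change points come arbitrarily close. Their number and sizes are bounded, the lower derivatives are continuous, and the smoothness $s$ is known. We obtain three results, each with upper and lower bounds that agree up to constants.

The first two concern jumps that are bounded away from zero, range over a sufficiently wide interval of sizes, and have a common sign within each cluster. Theorem 1 gives the minimax rate for clusters of at most $k$ change points. The rate slows as $k$ increases, but only until $2k-1$ exceeds $\nu$. From there on it equals $n^{-1/(2\nu+1)}$, whatever the values of $k$ and $s$. Both rates of Huh & Park appear as minimax rates, at $k=\lfloor\nu/2\rfloor+1$. Theorem 2 shows that parity is a property of the problem itself: adaptation to an unknown $k$ is free exactly when $\nu$ is even. Theorem 3 drops the sign condition and the lower bound on the jumps, and gives the minimax rate for a loss that remains meaningful there.

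The exponent $2k-1$ is familiar from problems with smooth kernels. Heinrich & Kahn (2018) and Wu & Yang (2020) obtained the rate $n^{-1/(4k-2)}$ for finite mixtures. Analogous results for super-resolution are due to Donoho (1992), Batenkov, Goldman & Yomdin (2021) and Liu, He & Ammari (2022). In a Poisson deconvolution model, Hundrieser *et al.* (2025) left open how the risk depends jointly on the number of atoms and on the smoothness of the kernel. Our kernel $x_+^\nu$ has limited smoothness and is confounded with an unknown smooth function, and these two features produce the new exponents, the saturation and the parity law. Other related results are the cube-root rate of Chiu, Lockhart & Routledge (2002) for the width of a bend, the sharp localization theory of Verzelen *et al.* (2023) for piecewise constant signals, and the phase transition of Shen, Han & Han (2022) in the prediction risk of free-knot splines.

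Section 2 sets out the model and the estimators. Section 3 states the theorems, Section 4 illustrates them, and Section 5 proves them.

## 2. Change point model and the estimators

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $X\in[0,1]$. Fix an integer $\nu\ge1$. The regression function $m(x)=\mathrm E(Y\mid X=x)$ has the form

$$m(x)=g(x)+\sum_{i=1}^{N}\Delta_i\frac{(x-\tau_i)_+^\nu}{\nu!}.\tag{1}$$

Thus $m^{(\nu)}$, taken to be right-continuous, jumps by $\Delta_i$ at $\tau_i$. Write $S(m)=\{\tau_1,\dots,\tau_N\}$, which may be empty. Fix constants $s\in(\nu,\infty]$, $L>0$, $0<d\le\frac14$, $b>0$ and $B\ge2^\nu b$, and an integer $K\ge\nu+2$.

**Assumption A1.** *We have $N\le K$, the $\tau_i$ are distinct points of $[d,1-d]$, and $0<|\Delta_i|\le B$. If $s<\infty$, then with $p=\lceil s\rceil-1$,*
$$|g^{(p)}(x)-g^{(p)}(y)|\le L|x-y|^{s-p}.$$
*If $s=\infty$, then $g$ is a polynomial of degree at most $p=\nu$. In both cases $|g^{(i)}|\le L$ on $[0,1]$ for $0\le i\le p$.*

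The case $s=\nu+1$ corresponds to the piecewise Lipschitz condition of Huh & Park (2004). The case $s=\infty$ is free-knot spline regression.

**Assumption A2.** *The variable $X$ has a density that is at least $f_0$ on $[0,1]$, for a fixed $f_0\in(0,1]$.*

**Assumption A3.** *For fixed $\zeta,V>0$, $\mathrm E(|Y-m(X)|^{2+\zeta}\mid X)\le V$.*

Neither the design density nor the conditional variance needs to be continuous. The next assumption has a parameter $k\in\{1,\dots,K\}$, the size of a cluster.

**Assumption A4.** *All $|\Delta_i|\ge b$. Every closed interval of length $d$ contains at most $k$ change points, and their jumps have a common sign.*

Let $\mathcal M_k$ be the class of functions satisfying A1 and A4. Then $\mathcal M_1\subset\dots\subset\mathcal M_K$, and $\mathcal M_1$ is the usual class with well-separated change points. Let $\mathcal S_k$ be the class of functions satisfying A1 with $N\le k$.

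Define
$$\rho_n=n^{-1/(2\nu+1)},\qquad h=\begin{cases}n^{-1/(2s+1)}&s<\infty,\\ 4^{-K}d/2&s=\infty.\end{cases}$$
A *cell* is a dyadic interval $I=[(i-1)2^{-l},i2^{-l}]\subset[0,1]$ of length $|I|\ge\rho_n$. Let $\bar Y_I$ be the average of the responses with $X_i\in I$, after each has been truncated at $\pm(n|I|)^{1/2}/\log n$. For a function $u$, let $u_I$ be the average of $u(X_i)$ over $X_i\in I$. Empty averages are zero.

With the convention that the distance to the empty set is 1, put
$$\omega(I,S)=\log\Big(e+\frac{\operatorname{dist}(I,S)}{|I|}\Big)+\min\Big(\log\frac{|I|}{\rho_n},\ \Big|\log\frac{|I|}{h}\Big|\Big).$$
We measure the lack of fit of a candidate $\tilde m$ by

$$\Gamma(\tilde m)=\max_I\Big(n|I|(\bar Y_I-\tilde m_I)^2-A\,\omega\big(I,S(\tilde m)\big)\Big)_+,\tag{2}$$

where $A$ is a sufficiently large constant depending only on $f_0$, $V$ and $\zeta$. This is a multiscale criterion with an additive penalty, in the spirit of Dümbgen & Spokoiny (2001). Here the penalty stays bounded near the candidate's own change points at the two scales $\rho_n$ and $h$, which avoids unnecessary logarithms.

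Choose $\hat m_k\in\mathcal M_k$ with $\Gamma(\hat m_k)\le\inf_{\mathcal M_k}\Gamma+1$, and set $\hat S_k=S(\hat m_k)$. Define $\check m_k\in\mathcal S_k$ in the same way. For each $N$, $\Gamma$ is continuous in the parameters of (1), with the supremum norm for $g$. These choices can therefore be made measurably from countable dense sets.

For unknown $k$, let
$$k_0=\lfloor(\nu+1)/2\rfloor,$$
the largest $k$ with $2k-1\le\nu$. Let $\hat k$ be the smallest $k\le k_0$ with $\Gamma(\hat m_k)\le A\log n+1$, and let $\hat k=K$ if there is none. The adaptive estimator is $\hat S=\hat S_{\hat k}$.

## 3. Asymptotic properties

Let $d_H$ be the Hausdorff distance, with $d_H(\emptyset,\emptyset)=0$ and $d_H(S,\emptyset)=1$ otherwise. For an estimator $T_n$ whose values are finite subsets of $[0,1]$, define
$$\mathcal R_n(T_n,k)=\sup\mathrm E\,d_H\big(T_n,S(m)\big).$$
The supremum is over all distributions satisfying A2 and A3 with $m\in\mathcal M_k$. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants for large $n$.

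For real $j\ge1$, put

$$r_n(j)=h\,(nh^{2\nu+1})^{-1/(2j)}.\tag{3}$$

This equals $n^{-(s-\nu+j)/(j(2s+1))}$ when $s<\infty$, and has order $n^{-1/(2j)}$ when $s=\infty$. For every $s$, $r_n(\nu+\frac12)=\rho_n$.

**Theorem 1.** *For each $1\le k\le K$,*
$$\inf_{T_n}\mathcal R_n(T_n,k)\asymp\mathcal R_n(\hat S_k,k)\asymp\varphi_n(k),\qquad\textit{where}\quad\varphi_n(k)=\begin{cases}r_n(2k-1)&k\le k_0,\\ n^{-1/(2\nu+1)}&k>k_0.\end{cases}$$

**Remark 1.** For $k=1$ and finite $s$ this is the rate of Goldenshluger *et al.* (2006). For $k=\lfloor\nu/2\rfloor+1$ it is $n^{-1/(2\nu+1)}$ when $\nu$ is even and $(nh)^{-1/(2\nu)}$ when $\nu$ is odd. These are the two rates in Huh & Park (2004 Theorem 2). For $s=\nu+1$, our $h$ is at the upper boundary of their range of bandwidths.

**Remark 2.** For splines, the rate is $n^{-1/\min(4k-2,\,2\nu+1)}$. It follows the finite mixture rate up to $k_0$ and then stops deteriorating.

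Theorem 2 describes what happens when $k$ is unknown.

**Theorem 2.**

(i) *If $\nu$ is even, then $\mathcal R_n(\hat S,k)\asymp\varphi_n(k)$ for every $1\le k\le K$.*

(ii) *If $\nu$ is odd, then*
$$\mathcal R_n(\hat S,k)\asymp\begin{cases}\varphi_n(k)&k\le k_0,\\ \varphi_n(k)(\log n)^{1/(2\nu+1)}&k_0<k\le K.\end{cases}$$

(iii) *Let $\nu$ be odd, and let $T_n$ be any estimator with $\mathcal R_n(T_n,k_0)\le\beta_n\rho_n$, where $1/n\le\beta_n\to0$. There is a constant $c>0$ such that, for $k_0<k\le K$ and large $n$,*
$$\mathcal R_n(T_n,k)\ge c\,\varphi_n(k)\big(\log(1/\beta_n)\big)^{1/(2\nu+1)}.$$

An estimator that is rate optimal on $\mathcal M_{k_0}$ satisfies the condition in (iii) with $\beta_n$ a negative power of $n$. This gives the parity law.

**Corollary 1.** *There is an estimator that attains the minimax rate on all of $\mathcal M_1,\dots,\mathcal M_K$ if and only if $\nu$ is even.*

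The reason is as follows. Fits from the two sides of a cluster differ by the polynomial $\sum_i\Delta_i(x-\tau_i)^\nu/\nu!$. Its coefficients are the moments of orders $0,\dots,\nu$ of the measure with mass $\Delta_i$ at $\tau_i$. A positive measure with $k$ atoms is determined among such measures by $2k$ moments. Clusters with $k\le k_0$ can thus be resolved from outside, using about $nh$ observations. Larger clusters can only be resolved from the observations inside them.

Now compare a large cluster with a small one. Gaussian quadrature with $k_0$ nodes reproduces the moments of a larger positive measure up to order $2k_0-1$, but not the moment of order $2k_0$. If $\nu$ is odd, then $2k_0-1=\nu$, and the small cluster imitates the large one perfectly from outside. If $\nu$ is even, then $2k_0=\nu$, and one visible moment is left to expose the imitation.

Some sign condition is needed for the Hausdorff loss. Jumps $b$ and $-b$ cancel as their distance tends to zero, so no estimator is uniformly consistent on $\mathcal S_2$. For the classes $\mathcal S_k$ we therefore fix $0<a\le b/3$, and judge an estimator $F_n$ of $m^{(\nu)}$ by
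$$\ell(F_n,m)=\operatorname{Leb}\{x\in[0,1]:|F_n(x)-m^{(\nu)}(x)|>a\}.$$
For instance, misplacing an isolated jump larger than $a$ by a distance $\delta$ incurs the loss $\delta$.

**Theorem 3.** *Let $1\le k\le K$, and take suprema over all distributions satisfying A2 and A3 with $m\in\mathcal S_k$. Then*
$$\inf_{F_n}\sup\mathrm E\,\ell(F_n,m)\asymp\sup\mathrm E\,\ell(\check m_k^{(\nu)},m)\asymp\psi_n(k),$$
*where*
$$\psi_n(k)=\begin{cases}r_n(2k-1)&k\le k_0,\\ n^{-1/(2\nu+1)}&k_0<k\le\nu+1,\\ (\log n/n)^{1/(2\nu+1)}&k\ge\nu+2.\end{cases}$$

**Remark 3.** The second transition occurs because $\nu+2$ knots support a B-spline, which can be hidden anywhere. Shen *et al.* (2022) found the same threshold for the prediction risk.

**Remark 4.** All lower bounds hold already for a uniform design and homoscedastic normal errors. The estimators use the constants of the model, including $s$. We do not treat adaptation to $s$, a growing $K$, or efficient computation.

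## 4. Examples

Table 1 lists the exponents given by Theorem 1.

TABLE 1

*Exponents $\gamma$ of the minimax rate $n^{-\gamma}$ on $\mathcal M_k$ for $s=\nu+1$. Values for splines are in parentheses where they differ. The last column is the cost of adaptation for $k>k_0$.*

| $\nu$ | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ | Cost |
|---|---|---|---|---|---|
| 1 | 2/5 (1/2) | 1/3 | 1/3 | 1/3 | $(\log n)^{1/3}$ |
| 2 | 2/7 (1/2) | 1/5 | 1/5 | 1/5 | none |
| 3 | 2/9 (1/2) | 4/27 (1/6) | 1/7 | 1/7 | $(\log n)^{1/7}$ |
| 4 | 2/11 (1/2) | 4/33 (1/6) | 1/9 | 1/9 | none |
| 5 | 2/13 (1/2) | 4/39 (1/6) | 6/65 (1/10) | 1/11 | $(\log n)^{1/11}$ |

The first two rows already show the parity law. Replace a jump $2b$ at $\tau$ by two jumps $b$ at $\tau\pm\delta$. For $\nu=1$, the regression function changes by a triangle supported on $[\tau-\delta,\tau+\delta]$, and only about $n\delta$ observations can reveal the split. For $\nu=2$, it changes by the constant $b\delta^2$ everywhere to the right of $\tau+\delta$. One-sided fits detect this offset for values of $\delta$ of smaller order than $n^{-1/5}$.

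## 5. Proofs

Constants $c$ and $C$ depend only on the fixed quantities above, and may change from line to line. All statements hold for $n$ larger than such a constant. Since $nh^{2\nu+1}$ grows as a positive power of $n$,

$$r_n(j)\log n=o\big(r_n(j')\big)\quad(j<j'),\qquad\rho_n\log n=o(h),\qquad r_n(1)\ge n^{-1/2}.\tag{4}$$

We need six lemmas. The first controls the noise, the next four are deterministic, and the last supplies the lower bounds.

**Lemma 1.** *Under A1–A3 there is an event $G_n$, with $\Pr(G_n^c)\le C/n$, on which every cell contains a design point and $\Gamma(m)\le A\log n$. Moreover, $\mathrm E(\Gamma(m)\mathbf 1_{G_n})\le C$.*

**Proof.** Let $E_n$ be the event that each cell $I$ contains at least $nf_0|I|/2$ design points. There are at most $2n$ cells, and $n|I|\ge n^{2/3}$. Chernoff's inequality gives $\Pr(E_n^c)\le2n\exp(-f_0n^{2/3}/8)$.

Condition on a design in $E_n$, fix a cell, and put $T=(n|I|)^{1/2}/\log n$. Since $m$ is bounded, A3 shows that truncation changes each conditional mean by at most $CT^{-1-\zeta}\le(n|I|)^{-1/2}$. The truncated responses are independent, are bounded by $T$, and have variances at most $V^{2/(2+\zeta)}$. Bernstein's inequality yields
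$$\Pr\big(n|I|(\bar Y_I-m_I)^2>y\mid X_1,\dots,X_n\big)\le2e^{-c_0y}\qquad(0\le y\le\log^2n),$$
where $c_0$ depends only on $f_0$, $V$ and $\zeta$. We take $A\ge2/c_0$.

For a fixed length $w$, the sum of $(e+\operatorname{dist}(I,S(m))/w)^{-2}$ over cells of length $w$ is at most $C$, because $S(m)$ has at most $K$ points. This also holds when $S(m)$ is empty. Summing over dyadic $w\ge\rho_n$,
$$\sum_Ie^{-2\omega(I,S(m))}\le C\sum_w\Big(\frac{\rho_n^2}{w^2}+\min\Big(\frac{w^2}{h^2},\frac{h^2}{w^2}\Big)\Big)\le C.$$
Also $\omega\le C\log n$. A union bound therefore gives
$$\Pr\big(\Gamma(m)>y\mid X_1,\dots,X_n\big)\le Ce^{-c_0y}\qquad(0\le y\le A\log n).$$
Take $G_n=E_n\cap\{\Gamma(m)\le A\log n\}$ and integrate this bound. ∎

In Lemmas 2–5, every cell contains a design point, and $m$ and $\tilde m$ are any two functions satisfying A1 with

$$\Theta:=1+\Gamma(m)+\Gamma(\tilde m)\le(2A+2)\log n.\tag{5}$$

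Write $S=S(m)$, $\tilde S=S(\tilde m)$ and $u=m-\tilde m$, and let $\tilde g$ be the smooth part of $\tilde m$. Let $\lambda$ be the signed measure whose atoms are the jumps of $u^{(\nu)}$. By A1 there is a constant $0<d_0\le d/2$ such that $(g-\tilde g)^{(\nu)}$ varies by at most $a/2$ on any interval of length $2d_0$.

For $t\in[0,1]$ and $x\ge\rho_n$, define $\Lambda(t)=\max(\operatorname{dist}(t,S),\operatorname{dist}(t,\tilde S))$ and
$$\eta(t,x)^2=\frac1{nx}\Big(\Theta+\log\Big(e+\frac{\Lambda(t)}x\Big)+\min\Big(\log\frac x{\rho_n},\Big|\log\frac xh\Big|\Big)\Big).$$

The function $u$ is continuous, so it takes the value $u_I$ somewhere in each cell $I$. By (2),
$$n|I|u_I^2\le2\Theta+2A\big(\omega(I,S)+\omega(I,\tilde S)\big).$$
Put $C_1=8(p+1)$, and let $J\subset[0,1]\cap[t-2x,t+2x]$ be an open interval of length $x\ge C_1\rho_n$. It contains $p+1$ cells of a common length $w\in(x/C_1,2x/C_1]$ that are at least $w$ apart. Hence $J$ contains points $x_0,\dots,x_p$ with

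$$|x_i-x_l|\ge x/C_1\quad(i\ne l),\qquad|u(x_i)|\le C\eta(t,x).\tag{6}$$

Lemma 2 uses the observations inside a cluster, and Lemma 3 those on its two sides.

**Lemma 2.** *Let $J\subset[0,1]$ be an open interval of length $D$ with an end point $t$. If $u^{(\nu)}\ge a/2$ throughout $J$, or $u^{(\nu)}\le-a/2$ throughout $J$, then*
$$D\le C\rho_n\big(\Theta+\log(e+\Lambda(t)/D)\big)^{1/(2\nu+1)}.$$

**Proof.** We may assume that $D\ge C_1\rho_n$. Take $\nu+1$ of the points in (6). The divided difference of $u$ at these points is a weighted average of $u^{(\nu)}/\nu!$, so its absolute value is at least $a/(2\,\nu!)$. By (6) it is also at most $CD^{-\nu}\eta(t,D)$. Therefore
$$(D/\rho_n)^{2\nu+1}=nD^{2\nu+1}\le C\big(\Theta+\log(e+\Lambda(t)/D)+\log(D/\rho_n)\big).$$
The last logarithm can be absorbed into the left-hand side. ∎

**Lemma 3.** *Let $t\in S\cup\tilde S$ and $C_1\rho_n\le H_0\le h$. There is $H\in[H_0,4^KH_0]$ such that the restriction $\lambda_t$ of $\lambda$ to $[t-H,t+H]$ satisfies*

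$$\Big|\int\Big(\frac{y-t}H\Big)^i\,d\lambda_t(y)\Big|\le CH^{-\nu}\eta(t,H)\qquad(0\le i\le\nu),\tag{7}$$

$$\big|u^{(\nu)}(x)-\lambda_t((-\infty,x])\big|\le CH^{-\nu}\eta(t,H)\qquad(|x-t|\le H).\tag{8}$$

**Proof.** The sets $\{y:2^lH_0<|y-t|\le2^{l+1}H_0\}$, $0\le l\le2K$, are disjoint, so one of them misses $S\cup\tilde S$. Take $H=2^lH_0$ for that set, and write $\eta=\eta(t,H)$. Since $2H\le d$, the interval $U=[t-2H,t+2H]$ lies in $[0,1]$. On $U$,
$$u=Q+R+\sigma,\qquad\sigma(x)=\int\frac{(x-y)_+^\nu}{\nu!}\,d\lambda_t(y).$$
Here $Q$ is the Taylor polynomial of degree $p$ of $g-\tilde g$ at $t$, plus the polynomial contributed by the change points to the left of $U$. The Taylor remainder $R$ is zero if $s=\infty$. Otherwise $|R|\le CH^s$ and $|R^{(\nu)}|\le CH^{s-\nu}$, where
$$H^s\le Ch^s=C(nh)^{-1/2}\le C\eta.$$

Put $z=(x-t)/H$. On $(t-2H,t-H)$ we have $\sigma=0$. By (6) and Lagrange interpolation, the coefficients of $Q$ as a polynomial in $z$ are at most $C\eta$ in absolute value. Thus $|Q|\le C\eta$ and $|Q^{(\nu)}|\le CH^{-\nu}\eta$ on $U$, which proves (8).

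On $(t+H,t+2H)$,
$$\sigma(x)=\frac{H^\nu}{\nu!}\sum_{i=0}^\nu(-1)^i\binom\nu iz^{\nu-i}\int\Big(\frac{y-t}H\Big)^i\,d\lambda_t(y).$$
At the points given by (6) in this interval, $|\sigma|=|u-Q-R|\le C\eta$. A second Lagrange interpolation gives (7). ∎

The next proof uses a polynomial whose signs match those of a measure. This is the classical device of Chebyshev and Markov; see Karlin & Studden (1966).

**Lemma 4.** *Let $m\in\mathcal M_k$ and $\tilde m\in\mathcal M_{\tilde k}$. Then*

$$d_H(S,\tilde S)\le C\rho_n\Theta^{1/(2\nu+1)}.\tag{9}$$

*If $j=\min(k+\tilde k-1,2k,2\tilde k)$ is at most $\nu$, then also*

$$d_H(S,\tilde S)\le Cr_n(j)\Theta^{1/(2j)}.\tag{10}$$

**Proof.** Suppose that $D=d_H(S,\tilde S)>0$. By symmetry we may assume that $D=\operatorname{dist}(t,\tilde S)=\Lambda(t)$ for some $t\in S$. After changing the sign of $u$ if necessary, the jump at $t$ is at least $b$.

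Put $D_0=\min(D,d_0)$, so that $D_0\ge d_0D$. On $(t-D_0,t+D_0)$ the function $\tilde m$ has no change point, and by A4 all jumps of $u^{(\nu)}$ are positive. Hence $u^{(\nu)}(y)-u^{(\nu)}(x)\ge b-a/2\ge a$ whenever $x<t<y$ in this interval. It follows that either $u^{(\nu)}\ge a/2$ on $(t,t+D_0)$ or $u^{(\nu)}\le-a/2$ on $(t-D_0,t)$. Since $\Lambda(t)/D_0\le1/d_0$, Lemma 2 gives (9).

By (4), (5) and (9), $D\le h$. Apply Lemma 3 with $H_0=h$. Then $\eta(t,H)^2\le C\Theta/(nh)$.

As $2H\le d$, A4 shows that every negative atom of $\lambda_t$ lies in $\tilde S$. If there is such an atom, A4 also shows that every positive atom lies in $S$, so that there are at most $k$ positive and $\tilde k$ negative atoms. List the atoms from left to right, and let $q$ be the number of consecutive pairs with opposite signs. Each atom belongs to at most two such pairs. Whether or not there is a negative atom, we get $q\le j$.

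Let $y_i$ be the position of the negative atom in the $i$th such pair, and define
$$P(y)=\prod_{i=1}^q\frac{y-y_i}{t-y_i},$$
with $P=1$ if $q=0$. If each $y_i$ is moved slightly towards its partner, the resulting polynomial equals 1 at $t$ and changes sign exactly where the sequence of atoms does. Passing to the limit, $P\ge0$ at the positive atoms and $P\le0$ at the negative ones. Since $P(t)=1$, we obtain $\int P\,d\lambda_t\ge b$.

On the other hand $|t-y_i|\ge D$, so the coefficients of $P$ in the variable $(y-t)/H$ are bounded by $(2H/D)^j$. Since $q\le\nu$, (7) gives
$$b\le C\Big(\frac hD\Big)^jh^{-\nu}\Big(\frac\Theta{nh}\Big)^{1/2}.$$
By (3), this is (10). ∎

For arbitrary signs we use Newton interpolation instead, as Wu & Yang (2020) did for mixtures.

**Lemma 5.** *If $m,\tilde m\in\mathcal S_k$, then $\ell(\tilde m^{(\nu)},m)\le C\psi_n(k)\Theta^{1/2}$.*

**Proof.** The set $S\cup\tilde S$ cuts $(0,1)$ into at most $2k+1$ open intervals. Let $J$ be one that contains a point where $|u^{(\nu)}|>a$. It suffices to bound its length $D$.

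On a subinterval of $J$ of length $\min(D,d_0)$, the function $u^{(\nu)}$ keeps its sign and $|u^{(\nu)}|\ge a/2$. Either this length is below $\rho_n$, or the logarithm in Lemma 2 is at most $C\log n$. In both cases
$$\min(D,d_0)\le C\rho_n(\log n)^{1/(2\nu+1)}.$$
The right-hand side tends to zero, so it bounds $D$ itself. This settles the case $k\ge\nu+2$. It also shows that $D\le h$, that $|u^{(\nu)}|\ge a/2$ on all of $J$, and that both ends of $J$ lie in $S\cup\tilde S$. Let $t$ be the left end, and write $\Lambda=\Lambda(t)$.

Apply Lemma 3 with any admissible $H_0\ge D$. We claim that if $\lambda_t$ has at most $j+1$ atoms, where $1\le j\le\nu$, then

$$D^j\le CH^{j-\nu}\eta(t,H).\tag{11}$$

To see this, fix an infinitely differentiable function $\chi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Let $P$ be the polynomial of least degree that interpolates $\chi((y-t)/D)$ at the atoms of $\lambda_t$. There is no atom in $J$, so $\lambda_t((-\infty,x])=\int P\,d\lambda_t$ for $x\in J$. In the variable $z=(y-t)/H$ the nodes lie in $[-1,1]$, and divided differences of order $i$ of $\chi(zH/D)$ are bounded by $C(H/D)^i$. By Newton's formula, the coefficients of $P$ are bounded by $C(H/D)^j$. Now (7) and (8) give $a/2\le C(H/D)^jH^{-\nu}\eta(t,H)$, which is (11).

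*Case $k\le k_0$.* Take $H_0=h$. If $\Lambda\le H$, then $\eta(t,H)^2\le C\Theta/(nh)$, and (11) with $j=2k-1$ gives the result. If $\Lambda>H$, one of $S$ and $\tilde S$ misses $[t-H,t+H]$. Then $\lambda_t$ has at most $k$ atoms, and $k\ge2$ because both ends of $J$ lie in the other set. Here $\eta(t,H)^2\le C\log n/(nh)$. By (11) with $j=k-1$, and then (4),
$$D\le Cr_n(k-1)\log n\le Cr_n(2k-1).$$

*Case $k_0<k\le\nu+1$.* We may assume that $D\ge C_1\rho_n$. Put $C_2=2\cdot4^K$. If $\Lambda\le C_2D$, Lemma 2 gives the result. Otherwise take $H_0=\min(h,\Lambda/C_2)\ge D$. Then $H<\Lambda$, so $\lambda_t$ has at most $k\le\nu+1$ atoms, and (11) gives $D^\nu\le C\eta(t,H)$. If $H_0=\Lambda/C_2$, then
$$\eta(t,H)^2\le C\,\frac{\Theta+\log(H/\rho_n)}{nH}\le\frac{C\Theta}{n\rho_n}.$$
If $H_0=h$, then $\eta(t,H)^2\le C\log n/(nh)\le C/(n\rho_n)$ by (4). Since $1/(n\rho_n)=\rho_n^{2\nu}$, both cases give $D\le C\rho_n\Theta^{1/(2\nu)}$. ∎

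For the lower bounds we take $X$ uniform and the errors normal, with a fixed variance $v>0$ small enough for A3. As in Donoho (1992), the hard configurations come from finite differences. Here their tails must also be absorbed into the smooth part.

**Lemma 6.** *Let $j\in\{1,\dots,\nu+1\}$, $j^*=\min(j,\nu+\frac12)$ and $\delta=\theta r_n(j^*)$. Suppose that $\theta>0$ is below a sufficiently small constant if $j\le\nu$, and that $0<\theta\le\log n$ if $j=\nu+1$. Put $k_+=\lfloor j/2\rfloor+1$ and $k_-=\lceil j/2\rceil$. There are functions $m_\pm\in\mathcal M_{k_\pm}\cap\mathcal S_{k_\pm}$ such that:*

(i) *$d_H(S(m_+),S(m_-))=\delta$, and $m_+^{(\nu)}-m_-^{(\nu)}>2a$ on an interval of length $\delta$;*

(ii) *the corresponding laws of the sample satisfy $\Pr_+(E)^2\le\exp(C\theta^{2j^*})\Pr_-(E)$ for every event $E$.*

**Proof.** Let $\lambda$ have mass $(-1)^i\binom jib$ at $\frac12+i\delta$, for $0\le i\le j$. These masses have absolute values in $[b,2^\nu b]$. The positive and negative parts $\lambda_\pm$ have $k_\pm$ atoms, and their supports are at Hausdorff distance $\delta$. Put
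$$\sigma_\pm(x)=\int\frac{(x-y)_+^\nu}{\nu!}\,d\lambda_\pm(y),\qquad\sigma=\sigma_+-\sigma_-.$$
Integration against $\lambda$ is $\pm b$ times a $j$th difference. Hence, if $\phi^{(j-1)}$ is Lipschitz,

$$\Big|\int\phi\,d\lambda\Big|\le b\delta^j\operatorname*{ess\,sup}_{[1/2,\,1/2+j\delta]}|\phi^{(j)}|.\tag{12}$$

In all cases we take $m_-=\sigma_-$.

If $j=\nu+1$, take $m_+=\sigma_+$. Then $\lambda$ annihilates polynomials of degree $\nu$, so $\sigma$ vanishes outside $[\frac12,\frac12+j\delta]$. Also $|\sigma|\le C\delta^\nu$, and so $n\int\sigma^2\le C\theta^{2\nu+1}$.

If $j\le\nu$ and $s=\infty$, again take $m_+=\sigma_+$. By (12), $|\sigma|\le C\delta^j\le C\theta^jn^{-1/2}$ on $[0,1]$.

If $j\le\nu$ and $s<\infty$, choose an infinitely differentiable kernel $W$ supported on $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,\nu$. Put $W_h=h^{-1}W(\cdot/h)$, $\sigma_h=W_h*\sigma$ and $m_+=\sigma_+-\sigma_h$. Note that
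$$\delta^jh^{\nu-j}=\theta^j(nh)^{-1/2}=\theta^jh^s.$$
The $l$th derivative of $W_h*x_+^\nu$ is bounded on $[-1,1]$ by $C\max(1,h^{\nu-l})$, for $l\le p+1+j$. By (12), on $[0,1]$,
$$|\sigma_h^{(i)}|\le C\delta^j\max(1,h^{\nu-i-j})\qquad(0\le i\le p+1).$$
This is at most $C\theta^j$ for $i\le p$, and at most $C\theta^jh^{s-i}$ for $\nu\le i\le p+1$. In particular,
$$|\sigma_h^{(p)}(x)-\sigma_h^{(p)}(y)|\le C\theta^j\min\big(h^{s-p},h^{s-p-1}|x-y|\big)\le C\theta^j|x-y|^{s-p}.$$
Thus $g=-\sigma_h$ satisfies A1 for small $\theta$. Convolution with $W_h$ reproduces polynomials of degree $\nu$, and $j\delta\le h$. Therefore $m_+-m_-=\sigma-\sigma_h$ vanishes for $|x-\frac12|>2h$. By (12), $|\sigma|\le C\delta^jh^{\nu-j}$ for $|x-\frac12|\le3h$, so that $|m_+-m_-|\le C\theta^j(nh)^{-1/2}$.

In all three cases $u=m_+-m_-$ tends to zero uniformly and satisfies $n\int_0^1u^2\le C\theta^{2j^*}$. On $(\frac12,\frac12+\delta)$ we have $u^{(\nu)}=b+o(1)>2a$, which completes (i). The second moment of the likelihood ratio under $\Pr_-$ is
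$$\Big(\int_0^1e^{u(x)^2/v}\,dx\Big)^n\le\exp\Big(\frac{2n}v\int_0^1u^2\Big).$$
The Cauchy–Schwarz inequality now gives (ii). ∎

**Proof of Theorem 1.** Let $m\in\mathcal M_k$ and $\tilde m=\hat m_k$. Then $\Theta\le2+2\Gamma(m)$, so (5) holds on $G_n$. On that event Lemma 4 gives
$$d_H(\hat S_k,S(m))\le C\varphi_n(k)(1+\Gamma(m))^{1/2}.$$
The loss never exceeds 1, so the upper bound follows from Lemma 1 and (4).

For the lower bound, apply Lemma 6 with $j=2k-1$ if $k\le k_0$, and with $j=\nu+1$ otherwise. In both cases $k_\pm\le k$ and $\delta=\theta\varphi_n(k)$. Fix $\theta$ so small that the exponential in Lemma 6(ii) is at most 2. For any $T_n$, let

$$E=\{d_H(T_n,S(m_-))\ge\delta/2\}.\tag{13}$$

On $E^c$ we have $d_H(T_n,S(m_+))\ge\delta/2$. Either $\Pr_-(E)\ge\frac18$, or $\Pr_+(E^c)\ge\frac12$. Hence $\mathcal R_n(T_n,k)\ge\delta/16$. ∎

**Proof of Theorem 2.** We begin with the upper bounds. Let $m\in\mathcal M_k$ and $\tilde m=\hat m_{\hat k}$, and work on $G_n$. Whether or not $\hat k\le k_0$, we have $\Gamma(\tilde m)\le A\log n+1$, so (5) holds. Write $D=d_H(\hat S,S(m))$.

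Suppose that $k\le k_0$. Since $\Gamma(\hat m_k)\le\Gamma(m)+1$, we have $\hat k\le k$. If $\hat k=k$, the bound in the preceding proof applies. If $\hat k<k$, then (10) holds with $j=2\hat k\le2k-2$, and (4) gives
$$D\le Cr_n(2k-2)\log n\le C\varphi_n(k).$$

Suppose that $k>k_0$. If $\hat k=K$, then $\Theta\le2+2\Gamma(m)$, and (9) gives $D\le C\rho_n(1+\Gamma(m))^{1/2}$. If $\hat k\le k_0$, then $j=2\hat k\le2k_0$ in Lemma 4. For even $\nu$ we have $2k_0=\nu$, so (10) and (4) yield
$$D\le Cr_n(\nu)\log n\le C\rho_n.$$
For odd $\nu$, (9) and (5) yield $D\le C\rho_n(\log n)^{1/(2\nu+1)}$. Taking expectations by Lemma 1 proves the upper bounds in (i) and (ii).

To prove (iii), apply Lemma 6 with $j=\nu+1$. Because $\nu$ is odd, $k_-=k_0$ and $k_+=k_0+1$. Choose $\theta^{2\nu+1}=c_1\log(1/\beta_n)$, with $0<c_1\le1$ so small that the exponential in Lemma 6(ii) is at most $\beta_n^{-1/2}$. Then $\theta\le\log n$ and $\theta\to\infty$. For the event (13), Markov's inequality gives
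$$\Pr\nolimits_-(E)\le\frac{2\beta_n\rho_n}{\delta}=\frac{2\beta_n}\theta\le\beta_n.$$
Hence $\Pr_+(E)\le\beta_n^{1/4}\le\frac12$ for large $n$, and the risk at $m_+$ is at least $\delta/4$. This proves (iii). The last step is the constrained risk argument of Lepski (1990) and Brown & Low (1996).

The lower bounds in (i), and in (ii) for $k\le k_0$, follow from Theorem 1. The remaining one follows from (iii) with $T_n=\hat S$ and $\beta_n=Cr_n(\nu)/\rho_n$. ∎

**Proof of Theorem 3.** For $\tilde m=\check m_k$ we have $\Theta\le2+2\Gamma(m)$, so the upper bound follows from Lemmas 1 and 5.

Let $k\le\nu+1$. By Lemma 6(i), $\ell(F_n,m_+)+\ell(F_n,m_-)\ge\delta$ for every $F_n$. The two-point argument in the proof of Theorem 1 therefore applies with $\ell$ in place of $d_H$.

Let $k\ge\nu+2$, and put $\delta=\theta(\log n/n)^{1/(2\nu+1)}$. The function $\sigma$ constructed in Lemma 6 for $j=\nu+1$ and this $\delta$ has $\nu+2$ change points, and its support has length $(\nu+1)\delta$. Take $M\asymp1/\delta$ translates of it with disjoint supports in $[\frac14,\frac34]$. They all belong to $\mathcal S_k$. The Kullback–Leibler divergence between any two of the sample laws is at most $C\theta^{2\nu+1}\log n$, which is below $\frac14\log M$ for a small fixed $\theta$. By Fano's inequality, every rule for identifying the translate errs with probability at least $\frac12$ under one of them.

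The $\nu$th derivatives of two translates differ by at least $b>2a$ on an interval of length $\delta$. Thus $\ell(F_n,\cdot)<\delta/2$ for at most one translate. Using that translate as the identification rule shows that the maximal risk of $F_n$ is at least $\delta/4$. ∎
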